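# Sequence Hopfield Memory without Spurious Attractors

Claude

*Autonomous unpublished manuscript*

## Abstract

An associative memory should lead to what was stored in it, but Hebbian networks usually have many other attractors. The Exponential DenseNet of Chaudhry, Zavatone-Veth, Krotov and Pehlevan recalls very long sequences when started on a stored pattern. We ask where it goes from an arbitrary state. For its two-layer implementation with $N$ visible neurons, we prove that a random sequence of growing length $P\le\exp(N^{1/37})$ is, with high probability, the only attractor. All $2^N$ states reach it, in a time polynomial in $\log N$ and $\log P$. Spurious fixed points remain absent up to $P=\exp(N/\log^{51}N)$, and appear with non-vanishing probability at arbitrarily small exponential load. Finally, we show that the original update rule, which omits self-interactions, behaves in the opposite way: it has exponentially many spurious cycles of period two, even when $P$ grows arbitrarily slowly.

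## 1 Introduction

Associative memories store information in the attractors of a dynamical system [1]. Writing a memory into the weights can also create attractors that were never intended. In the Hopfield network, the best known examples are mixture states, in which each neuron takes a majority vote among several patterns [2].

Dense Associative Memories raise the capacity by applying a polynomial [3] or exponential [4, 5] function to the overlaps between the state and the patterns. High capacity does not by itself remove spurious states. Gayrard [6], for example, constructs large families of mixtures that are fixed points of both classical and polynomial networks.

Temporally asymmetric weights allow a network to store a sequence as a limit cycle [7, 8]. Chaudhry et al. [9] combined these ideas in the DenseNet, whose exponential version recalls exponentially long sequences. Following [10], they also gave a two-layer implementation with pairwise synapses, and treated the two as having the same dynamics. Their capacities describe a network started on a stored pattern. Mean-field theories of linear and polynomial sequence memories extend this to starting states that overlap with one pattern [11, 12]. Neither approach identifies the other attractors, and asymmetric networks generally have no energy function from which to read them off.

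In this paper, we ask whether the stored sequence is the only attractor. For the two-layer exponential network, we prove that it is, up to stretched-exponential sequence lengths. To our knowledge, this is the first proof that a Hebbian sequence memory reaches its sequence from every initial state. We then show that this property fails with non-vanishing probability at exponential load. Finally, we show that it fails with high probability for the original DenseNet.

## 2 Attractors of Exponential Sequence Memories

Let $\xi^1,\dots,\xi^P\in\{\pm1\}^N$ be independent Rademacher patterns, with labels taken modulo $P$. For a state $x\in\{\pm1\}^N$, we call $h_\mu(x)=\xi^\mu\cdot x$ the *level* of label $\mu$, and $h_\mu(x)/N$ its *overlap*. The Exponential DenseNet is the synchronous rule

$$T_{DN}(x)_i=\operatorname{sgn}\Big[\sum_{\mu=1}^P\xi_i^{\mu+1}\exp\big(h_\mu(x)-\xi_i^\mu x_i\big)\Big].\tag{1}$$

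In the two-layer implementation [9, Section 4], each hidden neuron receives input from every visible neuron, so the self-interaction is not subtracted:

$$T(x)_i=\operatorname{sgn}\Big[\sum_{\mu=1}^P\xi_i^{\mu+1}\exp\big(b\,h_\mu(x)\big)\Big].\tag{2}$$

The normalization in [9] gives $b=1-1/N$. We allow any $b=b(N)\ge1/2$, and set $\operatorname{sgn}0=1$.

### 2.1 Spurious cycles

Every trajectory of either rule ends in a cycle. We call a cycle *spurious* if it is not the stored sequence $\xi^1\to\cdots\to\xi^P\to\xi^1$. Throughout, $P=P(N)\to\infty$, and "with high probability" (whp) means with probability tending to one as $N\to\infty$. We write

$$L=\lceil\log(NP)\rceil .$$

All our results concern loads $P\le e^{N/10}$. At these loads, Hoeffding's inequality shows that whp all overlaps between distinct patterns are below $0.64$. The crosstalk at a stored pattern, relative to the signal, is then at most $e^2Pe^{-0.18N}\to0$. Thus both rules recall the sequence perfectly, and the question is what else they recall.

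### 2.2 Global recall in the two-layer network

**Theorem 1.** *The rule (2) has the following properties.*

*(a) If $\log P\le N^{1/37}$, then whp every one of the $2^N$ states reaches the stored sequence within $O(L^8\log^{17}N)$ steps. In particular, there is no spurious cycle.*

*(b) Let $Q=Q(N)$ be a positive integer such that*

$$Q^{35}L\log^{50}N=o(N).\tag{3}$$

*Then whp there is no spurious cycle of period at most $Q$.*

Part (b) excludes spurious fixed points when $\log P\le N/\log^{51}N$. For fixed $\varepsilon\in(0,1)$ and $\log P\le N^{1-\varepsilon}$, it excludes all periods up to $N^{\varepsilon/36}$.

The mechanism is easiest to see for the majority of three patterns. The three levels are $N/2+O(\sqrt N)$, and the exponential lets the largest one decide the next state unless there is a tie. When $P$ is large, some triples do tie exactly, and a static memory would keep such a tie forever. A sequence memory moves on to three other patterns, and needs a new coincidence at every step.

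Two further possibilities must be excluded. First, an initial state can make a very large number of patterns compete. In Appendix B, we show that such crowded states cannot recur, by counting short descriptions of the trajectories that would sustain them. Second, a mixture might recruit new patterns as old ones drop out. In Appendix C, we find an integer index that cannot increase along an uncrowded trajectory. The index stays constant only while exact ties travel along the sequence, which can last for only $O(L)$ steps.

### 2.3 Exponential load

Can global recall hold for exponentially long sequences? At that load, unrelated patterns can have a larger overlap with a mixture than its own components do. If these happen to be the predecessors of its components, the mixture can reproduce itself. In Appendix D, we show that the large number of possible mixtures compensates for the rarity of this coincidence.

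**Theorem 2.** *Fix $0<\alpha\le1/10$ and let $P=\lfloor e^{\alpha N}\rfloor$. Then*

$$\liminf_{N\to\infty}\ \mathbb P[\,T\text{ has a spurious fixed point}\,]>0 .$$

Together with Theorem 1(b), this locates the onset of spurious fixed points at $\log P=N$, up to polylogarithmic factors.

## 3 DenseNets without self-interactions

Does it matter that (1) removes one term from a sum of $N$? Suppose that the labels in a set $\mathcal K$ share a level far above all others. Since $e^{-s}=\cosh1-s\sinh1$ for $s=\pm1$, the leading part of the field in (1) is proportional to

$$A_i-\tau x_iB_i,\qquad A_i=\sum_{\nu\in\mathcal K}\xi_i^{\nu+1},\quad B_i=\sum_{\nu\in\mathcal K}\xi_i^\nu\xi_i^{\nu+1},\quad\tau=\tanh1.\tag{4}$$

At fixed levels, the subtraction therefore acts as a self-coupling of random sign. It divides the neurons into three kinds:

- *Frozen* neurons, with $|A_i|>\tau|B_i|$, take the value $\operatorname{sgn}A_i$.
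- *Holding* neurons, with $\tau B_i<-|A_i|$, keep their value.
- *Flipping* neurons, with $\tau B_i>|A_i|$, change sign.

In Appendix E, we choose the values of the holding and flipping neurons so that the same labels remain tied and dominant after each update. The network then stalls at one place in the sequence.

**Theorem 3.** *There are constants $\alpha_0,c>0$ such that, if $P\to\infty$ and $P\le e^{\alpha_0N}$, then whp $T_{DN}$ has at least $e^{cN}$ spurious cycles of period two.*

In the range of Theorem 1(a), the same patterns therefore give one attractor under (2) and exponentially many under (1).

## 4 Discussion and Future Directions

We showed that the two-layer exponential network reaches its stored sequence from every state, and that this property depends on both the load and the self-interactions. The role of the latter is unusual, since self-couplings are normally removed to improve retrieval [13].

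The idea that asymmetry can suppress spurious states goes back at least to Parisi [14], although many metastable states survive asymmetric dilution [15]. Hwang et al. [16] calculate mean numbers of limit cycles for random asymmetric couplings, and Kumar et al. [17] design asymmetric networks with very many long cycles. Our setting differs in that the cycle is prescribed by random data, and the aim is to exclude all others.

Several ingredients of our proofs are familiar. The overlaps of symmetric mixtures were computed in [2], and the ascent estimate in Appendix C is analogous to energy descent in static networks [18]. Appendix B is an encoding argument in the sense of [19]. The competition with unrelated patterns in Theorem 2 also underlies the random-energy analysis of Lucibello and Mézard [20].

Our results are asymptotic, and we have not optimized the exponents. We conjecture that the stored sequence is the only attractor of (2) whenever $\log P=o(N)$. Beyond the range of Theorem 1(a), however, we have excluded only the periods covered by Theorem 1(b). The cycles in Theorems 2 and 3 are built from exact ties, and we do not claim that they have large basins. It would be interesting to determine those basins, and to study global recall for the MixedNet of [9].

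## A Uniform bounds on the crosstalk

In all appendices, $N$ is sufficiently large, and $c,C$ denote positive constants that may change from line to line. In Appendices A–C we assume (3) and set

$$\Lambda=\lceil\log_2(N+2)\rceil,\qquad G=6\Lambda,\qquad R=3Q\Lambda,\qquad\ell=RG,$$

$$D=Q^6\Lambda^{10},\qquad K=QD,\qquad\delta=3\sqrt{L/N}.$$

Assumption (3) says that

$$K\delta=o(K^{-3/2}).\tag{A.1}$$

In particular, $\ell\delta\to0$, $\delta\le D^{-1/2}$, and $\ell,D=o(\sqrt N)$.

The possible levels are the integers $h\in[-N,N]$ with $h\equiv N\pmod2$. Let $\pi_h$ be the probability that $N$ independent signs sum to $h$, and let $\bar\pi_h=\sum_{h'\ge h}\pi_{h'}$. The identity $\pi_h/\pi_{h+2}=(N+h+2)/(N-h)$ and Hoeffding's inequality give

$$\pi_h\le e^{C\delta}\pi_{h+2}\quad(h\le2\delta N),\qquad\qquad\pi_h\le\frac1{NP}\quad(h>\delta N).\tag{A.2}$$

If $h\le\delta N$, each of the next $\lfloor1/\delta\rfloor$ levels therefore has probability at least $c\pi_h$. Combining this with the second bound, we obtain

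$$\pi_h\le C\delta\max(\bar\pi_h,1/P)\qquad\text{for every level }h.\tag{A.3}$$

### A.1 Active labels

A *profile* is a set of labels with a level assigned to each. Its *leading levels* are chosen greedily: $g_1$ is the highest occupied level, and $g_{r+1}$ is the highest occupied level not exceeding $g_r-G$. We stop after $R$ choices, or earlier if no such level exists.

Given a state $x$, apply this construction to the profile $(h_\mu(x))_\mu$ of all labels. The *window* $\Omega(x)$ consists of the levels in $\bigcup_r(g_r-G,g_r]$, so it has at most $\ell$ elements. A label is *active* if its level lies in the window. Let $V(x)$ be the set of active labels. With their levels, they form the *active profile*, which has the same leading levels.

Every inactive label lies below the entire window. If there are fewer than $R$ leading levels, every label is active.

**Lemma A.1.** *Whp, every state $x$, with last leading level $g$, satisfies*

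$$|V(x)|\le N^2,\qquad\sum_{\mu\notin V(x)}e^{bh_\mu(x)}\le e^{bg}/N .$$

*Proof.* If $P\le N^2$, this follows from $e^{-bG}\le N^{-4}$. Suppose $P>N^2$.

The number $n_h(x)$ of labels at level $h$ is binomial with mean $P\pi_h$. Markov's inequality for $e^{n_h}$ gives $\mathbb P[n_h>2P\pi_h+N]\le e^{-N}$. Also, $\mathbb P[n_h=0]\le e^{-N}$ whenever $P\pi_h\ge N$. By a union bound, whp none of these events occurs for any $x$ or $h$.

Let $\theta$ be the highest level with $P\pi_\theta\ge N$. Stirling's formula and (A.2) give $\sqrt N\le\theta\le\delta N$. All levels in $[0,\theta]$ are occupied, so there are $R$ leading levels and

$$g\ge\theta-(R-1)G\ge\theta+2-\ell.$$

Since $P\pi_{\theta+2}<N$ and $\ell\delta\to0$, (A.2) yields $n_h(x)\le5Ne^{C\delta(g-h)_+}$ for every $h$. Hence $|V(x)|\le5N\ell\le N^2$. The inactive sum, divided by $e^{bg}$, is at most

$$5N\sum_{d\ge G}e^{-(b-C\delta)d}\le CNe^{-0.4G}\le1/N.\qquad\square$$

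### A.2 Weighted sums of patterns

We write $z$ for a vector of independent uniform signs.

**Lemma A.2.** *Whp, for every $n$, all distinct labels $\mu_1,\dots,\mu_n$, and all weights $w_r\in\{e^{-2bk}:k=0,\dots,N\}$,*

$$\bigg|\frac1N\Big\|\sum_{r=1}^nw_r\xi^{\mu_r}\Big\|_1-\mathbb E|w\cdot z|\bigg|\le n\delta .$$

*Proof.* The bounded differences inequality [21] states that, if changing any one of $k$ independent variables changes $f$ by at most $2$, then $\mathbb P[|f-\mathbb Ef|\ge t]\le2e^{-t^2/(2k)}$. Taking $k=nN$ and $t=n\delta N$ bounds the failure probability for one choice by $2e^{-9nL/2}$. There are at most $(P(N+1))^n\le e^{2nL}$ choices for each $n$, and the resulting sum over $n\ge1$ tends to zero. $\square$

## B Crowded states cannot recur

Consider a piece of trajectory $y_0,\dots,y_j$ of $T$, with $1\le j\le Q$. Define

$$\Pi=\bigcup_{t=1}^jV(y_t),\qquad M=|\Pi|,\qquad U=V(y_0)\setminus\Pi,\qquad W=\Pi\cup U .$$

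We call it a *closed segment* if $M\ge K$ and $|U|\le M/L$. Thus many labels are active, and few of those active at the start fail to reappear.

**Proposition B.1.** *Whp there is no closed segment.*

We will describe each closed segment by a record that omits the state $y_0$, and take a union bound over records.

### B.1 Recording a segment

Set aside the neurons $I=\{1,\dots,D\}$. For a profile $(h_\mu)$, define the field $F_i=\sum_\mu\xi_i^{\mu+1}e^{bh_\mu}$, summing over its labels. Call a neuron $i\notin I$ *undecided* if the profile has $R$ leading levels and $|F_i|\le e^{bg_R}/4$. On the event of Lemma A.1, the active profile of $x$ gives $T(x)_i=\operatorname{sgn}F_i$ at every other neuron outside $I$.

The *record* of a closed segment consists of the following data.

1. The length $j$, the sets $\Pi$ and $U$, and for each $\nu\in\Pi$ the first time $t(\nu)\ge1$ at which it is active.
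2. The leading levels of $y_0,\dots,y_j$, which determine the windows $\Omega_0,\dots,\Omega_j$, and the active profile of $y_0$.
3. The entries of $y_1,\dots,y_j$ on $I$.
4. The largest number $u$ of undecided neurons at any time $t<j$, and for each such time a string of $u$ signs. This string lists the next values of the undecided neurons in order, padded if necessary.

Given a record and *any* patterns, we construct states $\hat y_1,\dots,\hat y_j$ recursively. At time $0$, use the recorded profile. At time $t\ge1$, use the labels $\nu\in\Pi$ with $t(\nu)\le t$ and $h_\nu(\hat y_t)\in\Omega_t$, together with these levels. Set $\hat y_{t+1}=\operatorname{sgn}F$, except on $I$ and the undecided neurons, whose values are read from the record. If a string runs out, use $+1$.

Let $h_*$ be the lowest level in $\Omega_1\cup\dots\cup\Omega_j$, and let $s\ge1$ be the first time with $h_*\in\Omega_s$. Suppose that the event of Lemma A.1 holds and that the record comes from a closed segment. By induction, $\hat y_t=y_t$ for all $t\ge1$. Consequently, three events occur:

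- **(E1)** Some profile with labels in $W$ has at least $u$ undecided neurons.
- **(E2)** $h_\nu(\hat y_{t(\nu)})\in\Omega_{t(\nu)}$ for every $\nu\in\Pi$.
- **(E3)** $h_\mu(\hat y_s)<h_*$ for every $\mu\notin W\cup(W+1)$.

### B.2 The probability of a record

Fix a record, and put $q=\bar\pi_{h_*}$. We bound the probability of (E1)–(E3) under the original pattern distribution by revealing the patterns in three stages.

**First, reveal the entries outside $I$ of the patterns labelled by $W+1$.** This determines (E1). For a fixed profile with $R$ leading levels, choose one label at each leading level and condition on the other terms of $F_i$. The $2^R$ sums $\sum_r\pm e^{bg_r}$ are separated by at least $e^{bg_R}$, because $\sum_{k\ge1}e^{-bGk}\le1/2$. At most one of them makes $i$ undecided. Thus neurons are undecided independently, each with probability at most $2^{-R}$.

Since $|W|\le2M$, there are at most $(N+2)^{2M}$ profiles to consider. Using $\min(1,X)\le X^{1/\Lambda}$, we find

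$$\mathbb P[\mathrm{E1}]\le\big((N+2)^{2M}N^u2^{-Ru}\big)^{1/\Lambda}\le4^M2^{-2Qu}.$$

**Second, for $t=1,\dots,j$ in turn, reveal the remaining entries of the patterns with $t(\nu)=t$.** The state $\hat y_t$ is known before these are revealed. Its entries on $I$ are recorded, and its other entries depend only on the first stage and on patterns with $t(\nu)<t$.

Call $\nu\in\Pi$ a *head* if $\nu-1\notin W$, and let $H$ be the number of heads. No entry of a head has been revealed earlier. By (A.3), its conditional probability of landing in the window is at most $C\ell\delta\max(q,1/P)$. Every other label of $\Pi$ still has $D$ unrevealed entries. A sum of $D$ signs takes any given value with probability at most $D^{-1/2}$, so its conditional probability is at most $\ell/\sqrt D$.

**Third, reveal the patterns with labels outside $W\cup(W+1)$.** These are independent of the first two stages, so (E3) has conditional probability at most $(1-q)^{(P-4M)_+}$.

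As $\delta\le D^{-1/2}$, the probability of all three events is at most

$$2^{-2Qu}\Big(\frac{C\ell}{\sqrt D}\Big)^M\max(q,1/P)^H(1-q)^{(P-4M)_+}.\tag{B.1}$$

### B.3 Counting records

Fix $M\ge K$, $H\le M$ and $u\ge0$. There are at most $(P+1)^{M/L}\le e^M$ choices for $U$, and $\binom PH$ choices for the heads.

Unless $W$ contains every label, each maximal arc of consecutive labels in $W$ begins at a head or at an element of $U$. Specifying which elements of $U$ begin arcs, and the lengths of all arcs, takes at most $2^M2^{2M}$ choices. This determines $W$ and $\Pi$.

The remaining data have the following bounds.

| Data | Number of choices |
|---|---|
| $j$ and the times $t(\nu)$ | $Q^{M+1}\le(2Q)^M$ |
| Leading levels | $(N+2)^{R(Q+1)}\le2^{6Q^2\Lambda^2}\le2^M$ |
| Active profile of $y_0$ | $(\ell+1)^{M+M/L}\le(C\ell)^M$ |
| Entries on $I$ | $2^{QD}\le2^M$ |
| Strings for undecided neurons | $2^{Qu}$ |

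There are thus at most $\binom PH(CQ\ell)^M2^{Qu}$ records. The binomial coefficient is cancelled by (B.1), since for every $q\in[0,1]$,

$$\binom PH\max(q,1/P)^H(1-q)^{(P-4M)_+}\le C^M .$$

This is immediate if $P\le8M$ or $q\le1/P$. Otherwise, the left side is at most $(Pq)^He^{-Pq/2}/H!\le2^H$.

Finally, $Q\ell^2/\sqrt D=324/\Lambda$. Summing over all records bounds the total probability by

$$\sum_{M\ge K}(M+1)\Big(\frac{CQ\ell^2}{\sqrt D}\Big)^M\sum_{u\ge0}2^{-Qu}\ \le\ \sum_{M\ge K}\Big(\frac C\Lambda\Big)^M\longrightarrow0 .$$

This proves Proposition B.1. $\square$

## C Decay of mixtures

**Proposition C.1.** *Whp the stored sequence is a cycle of $T$, and every state with at most $K$ active labels reaches it within $O(KL)$ steps.*

We work on the events of Lemmas A.1 and A.2. Define

$$m(x)=\max_\mu\frac{h_\mu(x)}N,\qquad a_p=4^{-p}\binom{2p}p .$$

We will use the elementary facts

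$$\mathbb E|z_1+\dots+z_n|=na_{\lfloor n/2\rfloor},\qquad a_p-a_{p+1}=\frac{a_p}{2p+2}\ge c(p+1)^{-3/2}.$$

By Lemma A.2, the overlaps of any $2p+2$ labels with any state sum to at most $(2p+2)(a_{p+1}+\delta)$. Hence, in every state,

$$\text{at most }2p+1\text{ labels have overlap greater than }a_{p+1}+\delta.\tag{C.1}$$

### C.1 An index that cannot increase

**Lemma C.2.** *If $1=w_1\ge\dots\ge w_{2p+1}\ge0$, then $\mathbb E|w\cdot z|\ge a_p\|w\|_1$. If also $p\ge1$ and $w_{2p}\le1/e$, then*

$$\mathbb E|w\cdot z|\ge(a_p+cp^{-3/2})\|w\|_1.$$

*Proof.* Let $\operatorname{maj}(z)=\operatorname{sgn}\sum_rz_r$. The variable $X=|w\cdot z|-(w\cdot z)\operatorname{maj}(z)$ is nonnegative and has mean $\mathbb E|w\cdot z|-a_p\|w\|_1$. This proves the first claim.

For the second, consider the event that $z_1=1$, $z_{2p}=z_{2p+1}=-1$, and the other signs sum to zero. It has probability $a_{p-1}/8$. On this event $X\ge2w\cdot z$, and the conditional mean of $w\cdot z$ is at least $1-2/e$. Thus $\mathbb EX\ge cp^{-1/2}$, and the claim follows from $\|w\|_1\le3p$. $\square$

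Given $x$, rank the labels $\mu_1,\mu_2,\dots$ by decreasing level. Put $w_r=e^{b(h_{\mu_r}(x)-h_{\mu_1}(x))}$, with $w_r=0$ for $r>P$. Call $x$ *$p$-dominated* if $\sum_{r>2p+1}w_r\le1/N$. Define the increasing family of sets

$$\mathcal S_p=\{x:m(x)>a_{p+1}+2\delta\},\qquad0\le p\le K .$$

Every state in $\mathcal S_p$ is $p$-dominated, by (C.1) and the bound $Pe^{-b\delta N}\le1/N$. Every state with at most $K$ active labels is $K$-dominated, by Lemma A.1.

Suppose $x$ is $p$-dominated with $p\le K$. Write $w=(w_1,\dots,w_{2p+1})$ and $F=\sum_{r\le2p+1}w_r\xi^{\mu_r+1}$. Then $F_iT(x)_i\ge|F_i|-2/N$ for every $i$. Lemma A.2 and (A.1) give

$$m(T(x))\ge\frac{F\cdot T(x)}{N\|w\|_1}\ge\frac{\mathbb E|w\cdot z|}{\|w\|_1}-o(K^{-3/2}).$$

Distinct levels differ by at least $2$, so any weight below $1$ is at most $1/e$. Lemma C.2 now yields two conclusions:

$$T(x)\in\mathcal S_p;\qquad\text{if }p\ge1,\text{ then }T(x)\in\mathcal S_{p-1}\text{ unless }w_1=\dots=w_{2p}.\tag{C.2}$$

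If $x\in\mathcal S_0$, then $T(x)=\xi^{\mu_1+1}$. In particular, each $\xi^\mu$ lies in $\mathcal S_0$ and has unique top label $\mu$ by (C.1), so the stored sequence is a cycle. It remains to show that a trajectory spends only $O(L)$ steps in each $\mathcal S_p\setminus\mathcal S_{p-1}$.

### C.2 Ties must travel along the sequence

Suppose a trajectory $x_0,\dots,x_s$ lies in $\mathcal S_p\setminus\mathcal S_{p-1}$, where $1\le p\le K$. All its overlaps are at most $a_p+2\delta$. For $t<s$, let $A_t$ be the set of the $2p$ top-ranked labels. By (C.2), these share one level.

Call a label *high* if its overlap is at least $(a_p+a_{p+1})/2$. By (C.1), at most $2p+1$ labels are high at any time.

We first make an observation. Let $B$ have $2p$ or $2p+1$ elements, and suppose $x_{t+1}$ agrees with the sign of $\sum_{\nu\in B}\xi^{\nu+1}$ wherever that sum is nonzero. By Lemma A.2, the overlaps of the labels $B+1$ with $x_{t+1}$ average at least $a_p-\delta$. None exceeds $a_p+2\delta$, so each is at least $a_p-7p\delta$. By (A.1), all labels of $B+1$ are high at time $t+1$.

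The observation applies to $B=A_t$. Indeed, a nonzero sum of $2p$ signs has modulus at least $2$, while the remaining weights total at most $1+1/N$. There are therefore two cases at each time $1\le t<s$.

- **Exactly $2p$ labels are high.** They are both $A_{t-1}+1$ and $A_t$, so $A_t=A_{t-1}+1$.
- **The high labels form a set $B_t$ of size $2p+1$.** By (C.1), every other overlap is lower than theirs by at least $\delta$, so the other weights total at most $w_{2p+1}/N$. The last label of $B_t$ therefore decides the neurons at which the votes of $A_t$ cancel. Thus $x_{t+1}$ is exactly the majority of the patterns labelled by $B_t+1$. By the observation, $B_{t+1}=B_t+1$, and this case persists.

Define the *parity* of a pattern as the product of its entries. Two patterns at the same level have the same Hamming distance from the state, and hence the same parity.

If $s\ge400L+3$, one of the two cases lasts for at least $200L+1$ consecutive times. It follows that some set of labels has $200L$ consecutive translates that all satisfy the same one of these conditions:

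1. The set has two labels, whose patterns have equal parity. This covers the first case.
2. The set has four labels, at least three of whose patterns have equal parity. This covers the second case when $p\ge2$.
3. The set has three labels, two of whose patterns have equal overlap with the majority of the three. This covers the second case when $p=1$.

For a fixed set, these conditions have probabilities $1/2$, $5/8$ and $o(1)$. For the last, the difference of two levels is a sum of $N$ nondegenerate i.i.d. variables, so the central limit theorem applies.

A set of at most four labels meets at most twelve of its other translates. Among $200L$ consecutive translates, we can therefore select at least $\min(P,200L)/13$ disjoint ones, for which the conditions are independent. The probability that any set of the above kind exists is at most

$$3P^4(5/8)^{\min(P,\,200L)/13}\longrightarrow0,$$

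because $P\to\infty$ and $(200/13)\log(8/5)>7$. So whp $s\le400L+2$ for all such trajectories and all $p$. Together with (C.2), this proves Proposition C.1. $\square$

### C.3 Proof of Theorem 1

For (b), consider a cycle of period at most $Q$. If one of its states had at least $K$ active labels, one turn around the cycle would be a closed segment with $U=\varnothing$. Proposition B.1 excludes this. By Proposition C.1, the cycle is the stored sequence.

For (a), take $Q=4L\Lambda$. Then (3) holds, since $L^{36}\Lambda^{85}=o(N)$. Let $x_t=T^t(x_0)$ for an arbitrary state $x_0$, and suppose $|V(x_Q)|\ge K$. Define

$$\Pi_j=V(x_{Q-j+1})\cup\dots\cup V(x_Q),\qquad1\le j\le Q+1 .$$

For $j\le Q$, the segment $x_{Q-j},\dots,x_Q$ is not closed, so $|\Pi_{j+1}|>(1+1/L)|\Pi_j|$. Hence

$$|\Pi_{Q+1}|>(1+1/L)^{4L\Lambda}\ge N^4 .$$

This contradicts the bound $|\Pi_{Q+1}|\le(Q+1)N^2$ from Lemma A.1. Thus $|V(x_Q)|<K$. By Proposition C.1, the trajectory reaches the stored sequence within $Q+O(KL)=O(L^8\Lambda^{17})$ steps. $\square$

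## D Fixed points at exponential load

We prove Theorem 2 by the second moment method. Let $a_*\in(0,1)$ solve

$$\tfrac{1+a_*}2\log(1+a_*)+\tfrac{1-a_*}2\log(1-a_*)=\alpha .$$

The left side is at least $a_*^2/2$, so $a_*\le1/\sqrt5$. Hence $r=(1+a_*)/(1-a_*)$ lies in $(1,e)$.

For a constant $\varepsilon>0$, let $h$ be the smallest nonnegative level with $P\pi_h\le\varepsilon$. Stirling's formula gives $h/N\to a_*$, so $r_N=\pi_{h-2}/\pi_h\to r$. In particular, $P\pi_h\ge\varepsilon/e$. Log-concavity of the binomial distribution gives $\pi_{h+2d}\le\pi_hr_N^{-d}$ for every integer $d$. Therefore

$$P\sum_{h'}\pi_{h'}\min\big(1,e^{b(h'-h)}\big)\le\varepsilon\Big(\sum_{d\ge0}r_N^{-d}+\sum_{d\ge1}(r_N/e)^d\Big)\le\frac18,\tag{D.1}$$

once $\varepsilon$ is chosen small enough in terms of $\alpha$.

Fix $p$ with $a_p<a_*$, where $a_p$ is defined in Appendix C, and put $n=2p+1$. For a set $B$ of $n$ labels with $B\cap(B+1)=\varnothing$, let $x_B$ be the majority of the patterns labelled by $B+1$. Let $Z$ count the sets for which

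$$h_\nu(x_B)=h\ \text{ for all }\nu\in B,\qquad\sum_{\mu\notin B}e^{b(h_\mu(x_B)-h)}<1 .$$

A sum of $n$ signs has modulus at least $1$, so each such $x_B$ is a fixed point.

**First moment.** Condition on the patterns labelled by $B+1$. Whp their overlaps with $x_B$ are $a_p+o(1)$, so they contribute $o(1)$ to the sum. The labels of $B$ all have level $h$ with probability $\pi_h^n$. Independently, (D.1) and Markov's inequality show that the remaining labels contribute less than $1/2$ with probability at least $3/4$. Thus

$$\mathbb EZ\ge\big(\tfrac34-o(1)\big)\binom Pn\pi_h^n\ge c .$$

**Second moment.** Suppose $B\cup B'$ has $H$ maximal arcs. The first label of an arc is not in $(B\cup B')+1$. These $H$ patterns are therefore independent of $(x_B,x_{B'})$, and each must have level $h$ in a specified one of the two states. Both sets are counted with probability at most $\pi_h^H$. There are at most $CP^H$ such pairs, so

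$$\mathbb EZ^2\le C\sum_{H=1}^{2n}(P\pi_h)^H\le C .$$

Here the constants depend only on $\alpha$. We conclude that $\mathbb P[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge c$. Whp the patterns are distinct, in which case every fixed point is spurious. $\square$

## E Period-two cycles of the Exponential DenseNet

We prove Theorem 3. For odd constants $n,k$ to be chosen, take a *block* of $k$ consecutive arcs, each containing $n+1$ labels. Let $\mathcal K$ consist of the first $n$ labels of each arc.

The *type* of a neuron is the array $z=(z_{a,l})$ of its entries in these patterns, where $a\le k$ and $l\le n+1$. The quantities in (4) depend only on the type:

$$A(z)=\sum_a\sum_{l=2}^{n+1}z_{a,l},\qquad B(z)=\sum_a\sum_{l=1}^nz_{a,l}z_{a,l+1}.$$

Both are odd integers, and $\tau$ is irrational. Hence the finitely many numbers $A(z)\pm\tau B(z)$ are nonzero, and every type is frozen, holding or flipping.

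### E.1 Balancing the mean overlaps

**Lemma E.1.** *There are odd $n,k\ge5$, a constant $\rho>0$, and a function $\sigma$ on types with the following properties. It equals $\operatorname{sgn}A$ on frozen types, vanishes on flipping types, and satisfies $|\sigma|\le1/2$ on holding types. For a uniformly random type and every $a$,*

$$\mathbb E[z_{a,l}\,\sigma(z)]=\rho\quad(l\le n),\qquad\mathbb E[z_{a,n+1}\,\sigma(z)]=0 .$$

*Proof.* Put $Y_l=k^{-1/2}\sum_az_{a,l}$. We take $\sigma$ to depend only on $(Y,B)$, so symmetry among arcs gives $\mathbb E[z_{a,l}\sigma]=k^{-1/2}\mathbb E[Y_l\sigma]$. As its values on holding types vary, the vector $\mathbb E[Y\sigma]$ ranges over a set $v_k+\mathcal C_k$. Here

$$v_k=\mathbb E[Y\operatorname{sgn}(A)\mathbf1_{\rm frozen}],$$

and $\mathcal C_k$ is the compact convex set with support function $y\mapsto\frac12\mathbb E[|y\cdot Y|\mathbf1_{\rm holding}]$.

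Fix $n$ and let $k\to\infty$. By the central limit theorem, $(Y,B/\sqrt{kn})$ converges to a standard Gaussian vector in $\mathbb R^{n+2}$. The boundaries between the three kinds of type have Gaussian measure zero, and second moments are bounded, so the expectations above converge. The support functions are uniformly Lipschitz, so they converge uniformly on the unit sphere.

In the Gaussian limit, the holding probability is $\arctan(\tau)/\pi>1/5$. For every unit vector $y$, we also have $\mathbb P[|y\cdot Y|\le1/8]\le1/10$. The limiting support function is therefore at least $1/160$ on the unit sphere. By symmetry,

$$v_k\longrightarrow\frac\omega{\sqrt n}(0,1,\dots,1)\qquad\text{for some }\omega\in(0,1).$$

This limit is within $\sqrt{2/n}$ of the target $\omega n^{-1/2}(1,\dots,1,0)$. Choose $n$ so that $\sqrt{2/n}<1/160$. For large $k$, the target then belongs to $v_k+\mathcal C_k$. This proves the lemma with $\rho=\omega/\sqrt{nk}$. $\square$

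### E.2 Making the ties exact

Let $N_z$ be the number of neurons of type $z$. Call the block *good* if every $N_z$ is within $N^{2/3}$ of its mean, and every $N_z$ is even except possibly that of the all-plus type.

For any nonempty proper set $E$ of types,

$$\mathbb E(-1)^{\sum_{z\in E}N_z}=\big(1-2^{1-k(n+1)}|E|\big)^N\longrightarrow0.$$

By Fourier inversion, the parities of the counts other than the all-plus count are asymptotically independent and uniform. Together with Chebyshev's inequality, this shows that a block is good with probability tending to a positive constant.

Condition on a good block. We specify a family of states by prescribing the number $n_z$ of positive neurons of each type. Begin with $n_z=\lfloor N_z(1+\sigma(z))/2\rfloor$. The level of a block label $\nu$ is

$$\sum_zz_\nu(2n_z-N_z)=f_\nu+r_\nu,$$

where $f_\nu$ is the contribution of flipping types and $r_\nu$ is the rest. We have $f_\nu=O(1)$. By Lemma E.1, $r_\nu=\rho N+O(N^{2/3})$ for $\nu\in\mathcal K$, and $r_\nu=O(N^{2/3})$ for the other block labels.

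In a good block, $z_\nu(2n_z-N_z)$ modulo $4$ does not depend on $\nu$. Hence all the $f_\nu$ are congruent modulo $4$, as are all the $r_\nu$.

For each $\nu$, there are two holding types that differ only at $\nu$, and likewise two flipping types. To see this, note that alternating signs within arcs can give $B=-kn$ and $|A|=1$, while constant signs within arcs can give $B=kn$ and $|A|=n$. Changing one entry changes $A$ by at most $2$ and $B$ by at most $4$, which preserves the kind of either type.

For such a pair, increasing one count $n_z$ by one and decreasing the other changes $r_\nu$, or respectively $f_\nu$, by $\pm4$. It changes no other block level. After $O(N^{2/3})$ such adjustments,

$$r_\nu=r=\rho N+o(N),\qquad f_\nu=f=o(N)\qquad\text{for all }\nu\in\mathcal K .$$

For holding and flipping types, we still have $n_z/N_z\in[1/5,4/5]$. At least $e^{cN}$ states therefore have the prescribed counts.

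### E.3 Counting cycles

For one of these states $x$, let $x'$ be obtained by reversing all flipping neurons. The labels in $\mathcal K$ have common level $r+f$ at $x$ and common level $r-f$ at $x'$. The other block labels have level $o(N)$ at both states.

The patterns outside the block are independent of $x$ and $x'$. Except with probability $2Pe^{-\rho^2N/8}$, they all have level at most $\rho N/2$ at both states. Take $\alpha_0=\rho^2/10$, so that this probability tends to zero.

Outside that exceptional event, the labels not in $\mathcal K$ change the normalized field (4) by $O(Pe^{-\rho N/3})=o(1)$, and so do not affect its sign. Thus

$$T_{DN}(x)=x',\qquad T_{DN}(x')=x,\qquad x\ne x'.$$

By Markov's inequality, given a good block, whp at least half of its candidate states lie on such cycles. Each cycle contains at most two candidates, so there are at least $e^{cN}$ cycles after decreasing $c$.

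Finally, since $P\to\infty$, the sequence contains any fixed number of disjoint blocks. These are good independently, each with probability bounded away from zero. Letting $N$ and then the number of blocks tend to infinity proves Theorem 3. $\square$
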